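# Active Learning Before the First Label: Label-Blind Selection Competes with Every Adaptive Strategy on Every Similarity Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

At low budgets, strategies that pick typical and diverse examples without looking at any label tend to beat strategies that adapt to the labels. We ask whether some other adaptive strategy could do far better. For binary labels drawn from the standard graph prior, the zero-field ferromagnetic Ising model, we prove that none can. On every graph and at every budget, a label-blind sample from a pool of $n$ points, followed by a weighted vote, attains an $\Omega(1/\log n)$ fraction of the best adaptive advantage over chance. The sampling distribution solves a convex program that trades typicality against redundancy. In the same model, random sampling, uncertainty sampling and coverage maximization can each lose a polynomial factor.

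The proof rests on a new correlation inequality. It also shows that linear reconstruction of an Ising spin from any set $S$ is within a factor $O(\log^2|S|)$ of Bayes reconstruction on every graph.

## 1. Introduction

Active learning (AL) uses the labels collected so far to decide which label to request next. With few labels, this feedback is often of little use. Hacohen, Dekel and Weinshall (2022) showed that *TypiClust*, which selects dense and well-separated points without consulting any label, outperforms common adaptive strategies at low budgets. The ranking reverses at high budgets.

Their theory compares sampling biases for two independent learners, and derives density and diversity from a nearest-neighbor model. Later work refined the selection objective and proposed ways to detect the transition (see App. A). These analyses compare particular strategies, which leaves two explanations of the cold start. Existing adaptive strategies may simply be poor. Alternatively, early labels may contain little that any strategy could exploit when choosing its queries.

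To separate these explanations we need an upper bound on all adaptive strategies, and a label-blind strategy that comes close to it. We provide both for the usual Bayesian form of the assumption that similar examples tend to share a label. The similarity graph and its weights are arbitrary, so the results cover weakly correlated, critical and strongly clustered labels alike.

In Section 2 we first show that, whatever has been observed, a label is worth at most its typicality. This gives a label-free condition under which typical and diverse selection is optimal. We then prove our main result, which needs no such condition: an explicit function of the pairwise label correlations determines the best adaptive advantage up to a factor $O(\log n)$.

In Section 3 we turn this function into a selection rule. In Section 4 we compare it with other rules, and exhibit a graph on which low and high budgets call for opposite strategies.

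### Summary of Contribution

i. An $O(\log n)$ bound on the benefit of adaptivity, at equal budgets, for every similarity graph and every test point.

ii. A convex program, using no labels, whose solution attains this bound.

iii. A comparison of linear and Bayes reconstruction on arbitrary graphs, which extends a classical result for trees up to logarithms.

iv. A sharp correlation inequality for Ising models with fields of mixed signs.

v. Polynomial separations from random, uncertainty-based and coverage-based selection.

## 2. Theoretical Analysis

In §2.1 we define the model and list the known inequalities that we use. In §2.2 we bound the value of a single label, which suffices as long as the selected examples are not redundant. In §2.3 we treat arbitrary graphs and budgets, and in §2.4 we outline the proof.

### 2.1 Model Definition

Let $V$ be a finite set with similarities $J_{uw}\in[0,\infty)$. Pairs with $J_{uw}>0$ are edges. The labels $\sigma\in\{\pm1\}^V$ are drawn from

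$$
\mathbb P(\sigma)\propto\exp\Big(\sum_{\{u,w\}}J_{uw}\sigma_u\sigma_w\Big). \tag{1}
$$

The learner knows $J$. It may query points of a pool $\mathcal P\subseteq V$ of size $n$, and is tested on a point drawn from a distribution $\mu$ on $V$. Vertices outside the pool can represent test points or latent clusters. A noisy label is represented by a pool vertex joined by one edge to the clean label.

The *agreement matrix* $G_{uw}=\mathbb E[\sigma_u\sigma_w]$ depends only on the graph. It is positive definite, with entries in $[0,1]$.

**Definition 1 (Strategy).** A strategy with budget $m$ queries at most $m$ pool points and then outputs predictions $\hat\sigma\in\{\pm1\}^V$. It may use independent randomness, and each query may depend on earlier answers. It is *label-blind* if its queries do not depend on the answers. Its *profile* is $p_u=\mathbb P(u\text{ is queried})$, so that $\sum_u p_u\le m$.

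**Definition 2 (Advantage).** The advantage at $v$ is $\mathrm{Adv}_v=\mathbb E[\hat\sigma_v\sigma_v]$, and $\mathrm{Adv}=\sum_v\mu_v\mathrm{Adv}_v$. Test accuracy equals $(1+\mathrm{Adv})/2$. We write $\mathrm{Opt}(m)$ for the largest advantage at budget $m$, and $\mathrm{Blind}(m)$ for the largest advantage of a label-blind strategy.

A *ferromagnet* is a measure of the form (1) multiplied by $\exp(\sum_u h_u\sigma_u)$, where the fields $h_u\in\mathbb R$ have arbitrary signs. For a binary variable $s$, write

$$
\Delta_s(Z)=\mathbb E[Z\mid s=1]-\mathbb E[Z\mid s=-1].
$$

We use four published facts. In each, $G$ denotes the correlations of the same couplings at zero field.

- **FKG** (Fortuin et al., 1971). In a ferromagnet, nondecreasing functions of $\sigma$ have nonnegative covariance.
- **Griffiths** (1967). Each $G_{uw}$ is nondecreasing in every coupling, and $G_{uw}\ge G_{uz}G_{zw}$.
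- **Lebowitz** (1974). At zero field, $\mathbb E[\sigma_i\sigma_j\sigma_k\sigma_l]\le G_{ij}G_{kl}+G_{ik}G_{jl}+G_{il}G_{jk}$.
- **DSS** (Ding, Song and Sun, 2023, Thm. 1.1 and Cor. 1.3). In a ferromagnet, $\Delta_{\sigma_u}(\sigma_w)\le 2G_{uw}$ and $\mathrm{Cov}(\sigma_u,\sigma_w)\le G_{uw}$.

A *reduction* of (1) is obtained by deleting edges, adding fields, and freezing some labels to constants. The edges of a frozen vertex become fields on its neighbors. Conditioning a reduction on a label gives another reduction. By Griffiths' inequality, the DSS bounds hold in every reduction with the original matrix $G$.

### 2.2 Deriving the Value of a Label

Suppose that the current posterior is a reduction, and that we query an unfrozen $u$ whose label is $+1$ with probability $\pi$. The posterior mean of $\sigma_v$ changes by a centered amount $d$. By FKG and DSS,

$$
\mathbb E[d^2]=\pi(1-\pi)\,\Delta_{\sigma_u}(\sigma_v)^2\le G_{uv}^2,
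\qquad\text{hence}\qquad \mathbb E|d|\le G_{uv}. \tag{2}
$$

If $u$ is frozen, then $d=0$.

Define the *typicality* of a point and the *coverage* of a set by

$$
T(u)=\sum_v\mu_vG_{uv},\qquad C(S)=\sum_v\mu_v\max_{u\in S}G_{uv}.
$$

Thus $T$ is a kernel density of the test distribution. The coverage is the advantage of the 1-NN classifier that copies the label of the most correlated point of $S$.

**Theorem 1 (Typicality bounds the value of a label).** Every strategy with profile $p$ satisfies $\mathrm{Adv}\le\sum_up_uT(u)$. Consequently, if $\tau(m)$ is the sum of the $m$ largest typicalities in the pool, then every $S\subseteq\mathcal P$ of size $m$ satisfies

$$
C(S)\le\mathrm{Blind}(m)\le\mathrm{Opt}(m)\le\tau(m).
$$

*Proof.* The posterior mean of $\sigma_v$ starts at $0$. If its final value is $M$, then $\mathrm{Adv}_v\le\mathbb E|M|$. Summing (2) over the queries gives $\mathbb E|M|\le\sum_up_uG_{uv}$. Average over $v$, and use $p_u\le1$ and $\sum_u p_u\le m$. ∎

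This yields a test for the low-budget regime that uses no labels. If $C(S)\ge(1-\delta)\tau(m)$, then 1-NN on $S$ attains a fraction $1-\delta$ of the best adaptive advantage. The test passes when $S$ consists of nearly the most typical points and their neighborhoods barely overlap.

### 2.3 Arbitrary Graphs and Budgets Analyzed

In general both sides of Thm. 1 are loose. The upper bound counts redundant labels repeatedly, and the lower bound ignores the combined evidence of many weak labels. The next quantity accounts for both effects.

**Definition 3 (Design score).** For $p\in[0,\infty)^{\mathcal P}$ and $v\in V$, let

$$
\Phi_v(p)=\max\Big\{\sum_ua_uG_{uv}\ :\ 0\le a\le p,\quad a^\top Ga+\sum_u\frac{a_u^2}{p_u}\le1\Big\}, \tag{3}
$$

where $0/0=0$ and $a$ vanishes outside the pool. Let

$$
\Phi^*(m)=\max\Big\{\sum_v\mu_v\Phi_v(p)\ :\ p\ge 0,\ \sum_up_u=m\Big\}.
$$

The objective in (3) rewards agreement with the test point. The term $a^\top Ga$ charges for agreement among the selected points, and the last term charges for sampling noise.

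The constraints are jointly convex in $(a,p)$ and become weaker as $p$ grows. Hence $\Phi_v$ and $\Phi^*$ are concave and nondecreasing.

**Theorem 2 (The design score governs every strategy).** For every graph and every $v\in V$:

(a) Every strategy with profile $p$ satisfies $\mathrm{Adv}_v\le10\ln(2n)\,\Phi_v(p)$.

(b) Suppose that $m=\sum_up_u$ is a positive integer. Querying $m$ independent draws from $p/m$ and predicting by the vote (4) of Section 3 gives $\mathrm{Adv}_v\ge\Phi_v(p)/6$.

The proof is in App. B.3 and B.4. The sample in (b) does not depend on $v$. An adaptive strategy can therefore be replaced by independent draws from its own profile, with a logarithmic loss at all test points simultaneously. Averaging over $v$ gives the following.

**Corollary 1 (Adaptivity gap).** For every graph, test distribution and budget,

$$
\tfrac16\,\Phi^*(m)\le\mathrm{Blind}(m)\le\mathrm{Opt}(m)\le10\ln(2n)\,\Phi^*(m).
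$$

In particular, $\mathrm{Opt}(m)\le60\ln(2n)\,\mathrm{Blind}(m)$.

The same argument compares predictors on a fixed labeled set. For nonempty $S\subseteq V$, let

$$
r(v,S)=1-\min_{x\in[0,\infty)^S}\mathbb E\Big(\sigma_v-\sum_{u\in S}x_u\sigma_u\Big)^2
$$

be the variance explained by the best linear predictor with nonnegative weights. It is a function of $G$ alone.

**Theorem 3 (Linear versus Bayes reconstruction).** For every graph, vertex $v$ and nonempty set $S$,

$$
r(v,S)\le\mathrm{Var}\big(\mathbb E[\sigma_v\mid\sigma_S]\big)\le\big(1+16\ln^2(2|S|)\big)\,r(v,S).
$$

The proof is in App. B.5.

### 2.4 Outline of the Proof

The difficulty is to bound the information in a large set $W$ of redundant labels. Convex duality expresses their redundancy through a vote $X=\sum_z x_z\sigma_z$ with $x\ge0$. Every point of $W$ is at least as correlated with $X$ as with $\sigma_v$, while $\mathbb E[\sigma_vX]$ is small. We multiply $X$ by a factor $K$ of order $\log^2n$.

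We then give the learner side information, one bit at a time. Each bit is chosen to be conditionally uncorrelated with $\sigma_v-X$, and revealing it removes at least one edge. The posterior means of $\sigma_v$ and $X$ remain equal, so the side information explains at most $\mathbb E[\sigma_vX]$ of the variance of $\sigma_v$.

At the end, every point still connected to $v$ has a larger covariance with $\sigma_v$ than with $X$. A point of $W$ can end there only if its covariance with $X$ has collapsed. Our correlation inequality (Lemma 1) shows that this has probability $e^{-\Omega(\sqrt K)}$. With high probability, then, a point of $W$ is cut off from $v$, and querying it reveals nothing further about $\sigma_v$.

## 3. Method: Label-Blind Selection

### 3.1 Proposed Strategy

**Algorithm 1** (input: $G$, $\mu$ and a budget $m$).

**Step 1: Design.** Maximize $\sum_v\mu_v\sum_ua^v_uG_{uv}$ over $p$ and vectors $(a^v)_{v\in V}$, subject to $\sum_up_u=m$ and the constraints of (3) for each $a^v$. This is a second-order cone program of polynomial size.

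**Step 2: Querying.** Draw $u_1,\dots,u_m$ independently from $p/m$, and request their labels in one batch.

**Step 3: Voting.** For a test point $v$, compute

$$
L_v=\sum_{i=1}^m\frac{a^v_{u_i}}{p_{u_i}}\,\sigma_{u_i},
\qquad\text{and predict }+1\text{ with probability }\frac{1+\tanh(L_v/4)}2. \tag{4}
$$

By Thm. 2, the advantage of Algorithm 1 is at least $\mathrm{Opt}(m)/(60\ln(2n))$. The algorithm uses the prior only through pairwise agreements and never computes a posterior.

### 3.2 One List for All Budgets

**Corollary 2.** For every graph and test distribution, there is a fixed ordering of the pool whose first $m$ labels allow an advantage of at least $\mathrm{Opt}(m)/(240\ln(2n))$, for every $m\le n$.

*Proof.* By Thm. 2(b) and averaging, for each $j\ge0$ some fixed list of $2^j$ points allows advantage at least $\Phi^*(2^j)/6$. Concatenate these lists. The first $m$ entries contain a complete list of length at least $m/4$, and concavity gives $\Phi^*(m/4)\ge\Phi^*(m)/4$. Now apply Cor. 1. Removing repetitions and appending unused points can only help. ∎

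## 4. Comparative Study

We now compare strategies on explicit instances. Throughout this section, $\mu$ is uniform on the pool. A *rigid* cluster is one whose internal couplings tend to infinity, and bounds involving such clusters refer to that limit.

### 4.1 Low Budget Regime

**Proposition 1.** Under priors of the form (1), and even with Bayes prediction:

(a) Random sampling can lose a factor $\Omega(\sqrt{n/m})$ against $\mathrm{Opt}(m)$. So can uncertainty sampling with the exact posterior and uniformly random tie-breaking.

(b) A set that maximizes the coverage $C$ can lose a factor $\Omega(\sqrt m)$.

*Proof.* (a) Take $m$ rigid clusters of size $k\ge3$, and add isolated points until $n=mk^2$. One label per cluster gives advantage $1/k$. Also, $\sum_uT(u)\le(mk^2+n)/n=2$.

Random sampling has $p_u\le1/k^2$. In every round at least $n-mk-m\ge n/2$ isolated points are maximally uncertain, so uncertainty sampling has $p_u\le2/k^2$. By Thm. 1, both have advantage at most $4/k^2$.

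(b) Let $m\ge2$. The pool consists of $m$ rigid pairs, and of $m^2$ leaves attached to a hidden center so that distinct leaves have agreement $1/m$. The first selected leaf adds more than $2/n$ to the coverage, each further leaf adds less than $1/n$, and each new pair adds $2/n$. A maximizer therefore takes one leaf and one point from each of $m-1$ pairs. By Thm. 1, its advantage is at most $3m/n$.

Now put $p_u=1/m$ on the leaves and $a=p/\sqrt{3m}$. The quadratic expression in (3) is at most $(2m+1)/(3m)\le1$, so $\Phi_v(p)\ge1/\sqrt{3m}$ at each leaf. Thm. 2(b) gives $\mathrm{Opt}(m)\ge m^2/(6n\sqrt{3m})$. ∎

### 4.2 High Budget Regime

Once accuracy is close to $1$, the quantity of interest is the remaining error. By this measure adaptivity has unbounded value, and the preferred examples change.

**Proposition 2 (Opposite strategies).** Let the pool consist of $k$ disjoint paths, each with an even number $\ell$ of edges. Let the label flip across each edge independently with probability $\varepsilon<1/2$, which is (1) with $\tanh J=1-2\varepsilon$.

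(a) For $m\le k$, querying the centers of $m$ paths is exactly optimal among all strategies. These are the most typical points.

(b) For $2k+\lceil\log_2\ell\rceil\le m<n$, an adaptive strategy has error at most $(k\ell\varepsilon)^2$, whereas every label-blind strategy has error at least $\varepsilon/n$.

(c) As $\varepsilon\to0$ with $k,\ell$ fixed, any strategy with error $o(\varepsilon)$ queries all path endpoints with probability tending to $1$. These are the least typical points.

*Proof.* (a) Put $\theta=1-2\varepsilon$ and number the points of a path $0,\dots,\ell$. Then $n\,(T(i+1)-T(i))=\theta^{i+1}-\theta^{\ell-i}$, so typicality increases toward the center. Centers of $m$ distinct paths satisfy $C(S)=\tau(m)$, and Thm. 1 applies.

(b) Query all endpoints, and bisect a path whose endpoints disagree, if there is one. This recovers every label unless at least two edges flip. A label-blind strategy leaves some point unqueried, chosen independently of $\sigma$. The Bayes error at that point equals $\varepsilon$ even when all other labels are known.

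(c) Suppose that no edge flips and a given endpoint is not queried. Reversing the label of that endpoint leaves the transcript unchanged, and multiplies the probability of the configuration by $\varepsilon/(1-\varepsilon)$. The prediction is wrong in one of the two configurations. The error is thus at least $\varepsilon/n$ times the probability of this event. Finally, the probability that no edge flips tends to $1$. ∎

### 4.3 Ablation: The Role of the Prior

Cor. 1 does not follow from nonnegative correlations alone.

**Proposition 3.** There is a prior with unbiased labels and $G\ge0$ entrywise for which $\mathrm{Opt}(m)/\mathrm{Blind}(m)=\Omega(\sqrt n/\log n)$.

*Proof.* Take $r$ address points with independent fair labels, and $k=2^r$ blocks of $k$ points each. The block named by the address shares a single fair label. All remaining labels are independent and fair.

With $m=r+1$ queries, reading the address and one point of the named block gives advantage at least $k/n$. A label-blind set meets the named block with probability at most $m/k$. Even if the address is revealed after the queries, its advantage is at most $(r+m+m)/n$. ∎

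## 5. Summary and Discussion

When labels follow a ferromagnetic prior on a similarity graph, adaptive querying and Bayes prediction together improve the advantage over chance by at most a logarithmic factor. The choice of where to sample can matter by a polynomial factor, and a good choice can be made before any label is seen. At high budgets, adaptivity can still reduce the remaining error by an unbounded factor.

The results have several limits. They concern binary labels and a known prior without fields, and we report no experiments. The factor $60\ln(2n)$ is too large to rank methods on a benchmark. Thm. 1 gives a much tighter guarantee when its test passes, but that test is only a sufficient condition for the low-budget regime.

We do not know whether the logarithms in Thms. 2 and 3 are necessary. They enter only through a sum over the queried points at the end of the proof.

# Appendix

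## A. Related Work

### A.1 AL Strategies for Low Budgets

Following Hacohen et al. (2022), Yehuda et al. (2022) cast low-budget selection as a coverage problem. Bae et al. (2024) generalized coverage to kernels, and $C(S)$ is their objective with kernel $G$. Hacohen and Weinshall (2023) and Machnio et al. (2026) study how to detect a change of regime. To our knowledge, this literature gives no guarantee against the optimal adaptive strategy.

A counting argument in the spirit of Kulkarni et al. (1993) shows that $O(m/\epsilon^2)$ labels drawn from $\mu$ come within an additive $\epsilon$ of any strategy with budget $m$. Our guarantee is multiplicative, uses the same budget, and holds at each test point. By Prop. 1, random sampling has no such guarantee.

### A.2 AL on Graphs

The prior (1) is the binary Markov random field of graph-based AL (Jun and Nowak, 2016). It is often replaced by a Gaussian relaxation (Zhu et al., 2003), for which greedy variance reduction has guarantees (Ma et al., 2012). In that relaxation the posterior covariance does not depend on the observed values, so adaptivity is irrelevant for squared loss. With binary labels the covariance is random, and controlling it is our main task. Guillory and Bilmes (2009) and John et al. (2026) study a different, worst-case objective based on cuts.

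### A.3 Reconstruction and Correlation Inequalities

On trees, Evans et al. (2000) related reconstruction to electrical conductance using linear estimators, and Pemantle and Peres (2010) obtained capacity criteria. Their arguments use the tree structure. Thm. 3 is a counterpart for general graphs, with $r(v,S)$ in the role of capacity. Galicza and Pete (2024) study non-adaptive reconstruction of global functions from sparse subsets.

Thm. 1 is a direct consequence of DSS, and resembles the decision-tree inequality of Duminil-Copin et al. (2019). Abdelghani et al. (2026) and Ho (2026) extend DSS to other single-site measures. Lemma 1 takes DSS as an input and bounds how quickly a covariance can move away from its zero-field value.

Two ingredients of Lemma 2 are borrowed. Inserting a spin into an edge is the classical decoration transformation (Fisher, 1959). Choosing observations that preserve a conditional expectation appears in the stochastic localization argument of Eldan et al. (2022).

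## B. Lemmas and Proofs

### B.1 A Correlation Inequality

**Lemma 1.** Consider a ferromagnet with arbitrary fields and with zero-field correlations $G$. Let $u,w,z$ be vertices, not necessarily distinct, and let $c\ge G_{wz}$. Put

$$
Q_\pm=c-\mathrm{Cov}(\sigma_w,\sigma_z\mid\sigma_u=\pm1).
$$

Then $Q_\pm\ge0$ and

$$
\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le\Delta_{\sigma_u}(\sigma_w)\,\Delta_{\sigma_u}(\sigma_z). \tag{5}
$$

*Proof.* Nonnegativity follows from DSS and Griffiths' inequality. By continuity we may assume $c>G_{wz}$. We use induction on the number of vertices. If $u\in\{w,z\}$, then $Q_+=Q_-=c$ and the right side of (5) is nonnegative by FKG. This covers the base case.

*Step 1: a differential form.* Suppose that (5) holds on a given graph for all fields and all $u$. Write

$$
Q(h)=c-\mathrm{Cov}_h(\sigma_w,\sigma_z)>0,\qquad m_w(h)=\mathbb E_h[\sigma_w].
$$

We claim that, with $\partial_u=\partial/\partial h_u$,

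$$
(\partial_uQ)^2\le4Q\,(\partial_um_w)(\partial_um_z). \tag{6}
$$

Vary $h_u$ alone. The laws conditional on $\sigma_u$ do not change, and $\pi=\mathbb P_h(\sigma_u=1)$ ranges over $(0,1)$. Let $D$ be the right side of (5). By the law of total covariance, $Q$ equals

$$
q(\pi)=\pi Q_++(1-\pi)Q_--\pi(1-\pi)D.
$$

By DSS, $q\ge0$ on $(0,1)$. Therefore

$$
D\le\inf_{0<\pi<1}\Big(\frac{Q_+}{1-\pi}+\frac{Q_-}{\pi}\Big)=\big(\sqrt{Q_+}+\sqrt{Q_-}\big)^2.
$$

Together with (5), this shows that the discriminant of $q$ is nonpositive:

$$
q'(\pi)^2-4Dq(\pi)=\Big[D-\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\Big]\Big[D-\big(\sqrt{Q_+}+\sqrt{Q_-}\big)^2\Big]\le0.
$$

Multiply by $(\partial_u\pi)^2$. Since $\partial_um_w=\Delta_{\sigma_u}(\sigma_w)\,\partial_u\pi$, and likewise for $z$, we obtain (6).

*Step 2: monotone changes of field.* Let $h'=h+k$ with $k\ge0$. Let dots denote derivatives along $h+tk$ for $t\in[0,1]$. By FKG, all $\partial_um_w$ and $\partial_um_z$ are nonnegative. By (6) and Cauchy–Schwarz,

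$$
\Big|\frac{d}{dt}\sqrt Q\Big|\le\sum_uk_u\sqrt{(\partial_um_w)(\partial_um_z)}\le\sqrt{\dot m_w\dot m_z}.
$$

Integrating, and applying Cauchy–Schwarz again, gives

$$
\Big(\sqrt{Q(h')}-\sqrt{Q(h)}\Big)^2\le\big(m_w(h')-m_w(h)\big)\big(m_z(h')-m_z(h)\big). \tag{7}
$$

*Step 3: the induction step.* Let $u\notin\{w,z\}$. Conditional on $\sigma_u=\pm1$, the other labels form a ferromagnet on the graph without $u$, with fields $h_y\pm J_{uy}$. These two fields are ordered coordinatewise. By Griffiths' inequality, $c$ exceeds the zero-field correlation of $w$ and $z$ in the smaller graph. The induction hypothesis and Steps 1–2 give (7) on that graph. For these two fields, (7) is exactly (5). ∎

The inequality is sharp. Take a star with leaves $u,w,z$, a field only at its center, and $c=G_{wz}$. Equality holds whenever the two conditional means of the center have the same sign.

We will apply Lemma 1 to a vote $X=\sum_zx_z\sigma_z$ with $x\ge0$. Let $Q^z_\pm$ be the quantities of the lemma for the pair $(w,z)$. The reverse triangle inequality in the weighted Euclidean norm gives

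$$
\Big(\sqrt{\textstyle\sum_zx_zQ^z_+}-\sqrt{\textstyle\sum_zx_zQ^z_-}\Big)^2
\le\sum_zx_z\Big(\sqrt{Q^z_+}-\sqrt{Q^z_-}\Big)^2
\le\Delta_{\sigma_u}(\sigma_w)\,\Delta_{\sigma_u}(X). \tag{8}
$$

This remains valid when $w$ or some of the $z$ are frozen, since the corresponding terms have $Q^z_+=Q^z_-$.

### B.2 Cutting Off Redundant Labels

From now on, $G$ is the agreement matrix of the original prior (1).

**Lemma 2.** Let $v\in V$, $x\in[0,\infty)^V$ and $K\ge1$. There is a random variable $\Xi$, jointly distributed with $\sigma$, and a set $U\subseteq V$ determined by $\Xi$, with the following properties.

1. Given $\Xi$, the law of $\sigma$ is a reduction. In it, either $v$ is frozen and $U=\emptyset$, or $U$ is the connected component of $v$.
2. $\mathbb E\big[\mathbb E[\sigma_v\mid\Xi]^2\big]\le K(Gx)_v$.
3. $\mathbb P(w\in U)\le2e^{-\sqrt K/4}$ for every $w$ with $(Gx)_w\ge G_{wv}$.

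*Proof.* Let $X=K\sum_zx_z\sigma_z$. We reveal bits one at a time. A subscript $t$ denotes conditioning on the first $t$ bits. Define

$$
\varphi_t(u)=\mathrm{Cov}_t(\sigma_u,\sigma_v-X).
$$

**Construction.** Apply the following rules while either is available, breaking ties in a fixed order.

*Rule A.* If a vertex $u$ has a remaining edge and $\varphi_t(u)=0$, reveal $s=\sigma_u$. This freezes $u$ and removes its edges.

*Rule B.* Otherwise, suppose that a remaining edge $\{y,z\}$ has $\varphi_t(y)>0>\varphi_t(z)$. For $\alpha,\beta>0$ with $\tanh\alpha\tanh\beta=\tanh J_{yz}$, consider a fresh bit $s$ with

$$
\mathbb P_t(s\mid\sigma)=\frac{e^{s(\alpha\sigma_y+\beta\sigma_z)}}{2\cosh(\alpha\sigma_y+\beta\sigma_z)}.
$$

The denominator is a constant multiple of $e^{J_{yz}\sigma_y\sigma_z}$. Hence $s$ and the unfrozen labels form a ferromagnet in which the edge is replaced by a path $y,s,z$ with couplings $\alpha,\beta$. This replacement preserves the zero-field correlations of the other vertices. Revealing $s$ deletes the edge and adds fields at $y$ and $z$.

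The covariance

$$
\mathrm{Cov}_t(s,\sigma_v-X)=\mathrm{Cov}_t\big(\tanh(\alpha\sigma_y+\beta\sigma_z),\,\sigma_v-X\big)
$$

is continuous along the curve of admissible pairs $(\alpha,\beta)$. It tends to $\varphi_t(y)>0$ as $\alpha\to\infty$, and to $\varphi_t(z)<0$ as $\beta\to\infty$. Choose a pair at which it vanishes, and reveal $s$.

Each step removes at least one edge, so the rules stop at a bounded time $\tau$. At that time, $\varphi_\tau$ is nonzero and has constant sign on each component that contains an edge.

If $\varphi_\tau(v)>0$, let $U$ be the component of $v$, so that $\varphi_\tau>0$ on $U$. Otherwise, reveal $\sigma_v$ as well and let $U=\emptyset$. Let $\Xi$ be the record of everything revealed. Property 1 holds by construction.

**Property 2.** For a binary $s$ with probabilities $\pi_\pm$, we have $\mathrm{Cov}(s,Z)=2\pi_+\pi_-\Delta_s(Z)$. Each bit revealed by Rule A or B therefore satisfies

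$$
\Delta_s(X)=\Delta_s(\sigma_v). \tag{9}
$$

Both means start at zero, so $\mathbb E_\tau[X]=\mathbb E_\tau[\sigma_v]$.

When $\varphi_\tau(v)\le0$, we have $\mathrm{Var}_\tau(\sigma_v)\le\mathrm{Cov}_\tau(\sigma_v,X)$. In all cases this covariance is nonnegative by FKG. Hence

$$
\begin{aligned}
\mathbb E\big[\mathbb E[\sigma_v\mid\Xi]^2\big]
&=\mathbb E\big[\mathbb E_\tau[\sigma_v]^2+\mathrm{Var}_\tau(\sigma_v)\mathbf 1\{\varphi_\tau(v)\le0\}\big]\\
&\le\mathbb E\big[\mathbb E_\tau[\sigma_v]\,\mathbb E_\tau[X]+\mathrm{Cov}_\tau(\sigma_v,X)\big]\\
&=\mathbb E[\sigma_vX]=K(Gx)_v.
\end{aligned}
$$

**Property 3.** Fix $w$ with $(Gx)_w\ge g$, where $g=G_{wv}$. If $g=0$, then $w$ and $v$ lie in different components of the original graph, so $w\notin U$. Assume $g>0$, and define

$$
Z_t=\frac{K(Gx)_w-\mathrm{Cov}_t(\sigma_w,X)}g,\qquad
Y_t=\frac{\mathrm{Cov}_t(\sigma_w,\sigma_v)}g,\qquad
R_t=\sqrt{1+Z_t}.
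$$

By DSS and FKG, $Z_t\ge0$ and $0\le Y_t\le1$. Initially $R_0=Y_0=1$.

If $w\in U$, then $\mathrm{Cov}_\tau(\sigma_w,X)<\mathrm{Cov}_\tau(\sigma_w,\sigma_v)\le g$, so $Z_\tau>K-1$. Thus

$$
w\in U\implies R_\tau>\sqrt K. \tag{10}
$$

Consider the bit $s$ revealed after time $t<\tau$, with conditional probabilities $\pi_\pm$. Put

$$
D_t=\frac{\Delta_s(\sigma_w)\,\Delta_s(\sigma_v)}g,\qquad
\delta_t=\pi_+\pi_-D_t,\qquad
\Theta_t=\sum_{i<t}\delta_i.
$$

The value of $\delta_t$ is known at time $t$.

Let $\tilde G$ be the zero-field correlations of the current graph, including the vertex $s$. By DSS and Griffiths' inequality,

$$
\Delta_s(\sigma_w)\,\Delta_s(\sigma_v)\le4\tilde G_{ws}\tilde G_{sv}\le4\tilde G_{wv}\le4g.
$$

So $0\le D_t\le4$. If $w$ or $v$ is frozen, then $D_t=0$.

The law of total covariance and (9) give

$$
\mathbb E_t[Z_{t+1}]=Z_t+\delta_t,\qquad\mathbb E_t[Y_{t+1}]=Y_t-\delta_t. \tag{11}
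$$

Apply (8) in the current graph, conditioning on $s$, with constants $c=G_{wz}\ge\tilde G_{wz}$. By (9), the two possible values of $\sqrt{Z_{t+1}}$ differ by at most $\sqrt{D_t}$. The same is then true of $R_{t+1}$. Consequently $\eta=R_{t+1}-\mathbb E_t[R_{t+1}]$ satisfies

$$
|\eta|\le2,\qquad\mathbb E_t[\eta^2]\le\delta_t.
$$

By (11), Jensen's inequality and $R_t\ge1$,

$$
\mathbb E_t[R_{t+1}]\le\sqrt{R_t^2+\delta_t}\le R_t+\delta_t/2.
$$

Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E_t[e^{\eta/2}]\le e^{\delta_t/4}$. It follows that

$$
\mathbb E_t\big[e^{R_{t+1}/2}\big]\le e^{(R_t+\delta_t)/2}.
$$

Thus $e^{(R_t-\Theta_t)/2}$ is a supermartingale, and $\mathbb E[e^{(R_\tau-\Theta_\tau)/2}]\le e^{1/2}$.

Next, (11) and $Y_t\le1$ give

$$
\mathbb E_t[1+Y_{t+1}]\le(1+Y_t)(1-\delta_t/2)\le(1+Y_t)\,e^{-\delta_t/2}.
$$

Thus $(1+Y_t)e^{\Theta_t/2}$ is also a supermartingale, and $\mathbb E[e^{\Theta_\tau/2}]\le2$.

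By Cauchy–Schwarz,

$$
\mathbb E\big[e^{R_\tau/4}\big]\le\Big(\mathbb E\big[e^{(R_\tau-\Theta_\tau)/2}\big]\,\mathbb E\big[e^{\Theta_\tau/2}\big]\Big)^{1/2}\le(2e^{1/2})^{1/2}<2.
$$

Markov's inequality and (10) complete the proof. ∎

We also record a consequence of Griffiths' inequality. If $x\ge0$ and $(Gx)_w\ge G_{wv}$, then

$$
G_{wv}^2\le\sum_zx_zG_{vw}G_{wz}\le(Gx)_v. \tag{12}
$$

### B.3 Upper Bound on Adaptive Strategies

**Theorem 2(a).** *Every strategy with profile $p$ satisfies $\mathrm{Adv}_v\le10\ln(2n)\,\Phi_v(p)$.*

*Proof.* We may assume that no query is repeated, and we ignore pool points with $p_u=0$. Write $g_u=G_{uv}$ and $\Phi=\Phi_v(p)$. Let $a$ attain (3), and put $b_u=a_u/p_u\in[0,1]$.

**Partitioning the pool.** The quadratic constraint in (3) is strict at $a=0$, and the other constraints are linear. The KKT conditions therefore give a multiplier $\lambda\ge0$, equal to zero unless the quadratic constraint is tight, such that

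$$
g_u\le\lambda\big((Ga)_u+b_u\big)\ \text{ if }b_u<1,\qquad
g_u\ge\lambda\big((Ga)_u+b_u\big)\ \text{ if }b_u>0.
$$

Multiplying the second inequality by $a_u$ and summing gives $\lambda\le\Phi$.

Split the pool into three sets:

$$
A=\{u:b_u=1\},\qquad B=\{u:b_u<1,\ g_u\le2\Phi b_u\},\qquad W=\text{the rest}.
$$

Since $\sum_ua_ug_u=\Phi$,

$$
\sum_{u\in A}p_ug_u\le\Phi,\qquad\sum_{u\in B}p_ug_u^2\le2\Phi^2. \tag{13}
$$

For $w\in W$, we have $g_w\le\Phi(Ga)_w+\Phi b_w\le\Phi(Ga)_w+g_w/2$. The vector $x=2\Phi a$ therefore satisfies

$$
(Gx)_w\ge g_w\ \text{ for all }w\in W,\qquad(Gx)_v=2\Phi^2.
$$

**Adding side information.** Apply Lemma 2 with this $x$ and $K=16\ln^2(2n)$. Then $\mathbb P(w\in U)\le1/n$ for every $w\in W$.

Run the strategy on $\sigma$, with its random seed independent of $(\sigma,\Xi)$. It does not see $\Xi$, so its profile is still $p$. Let $M_j$ be the conditional mean of $\sigma_v$ given $\Xi$, the seed and the first $j$ answers, and let $M$ be the final value. The prediction is determined by the seed and the answers, so $\mathrm{Adv}_v\le\mathbb E|M|$.

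All these conditional laws are reductions, so each increment of the martingale $(M_j)$ satisfies (2). By property 1, the increment is zero when the queried point lies outside $U$. Write

$$
M=M_0+M^A+M^B+M^W,
$$

where the last three terms collect the increments from queries in $A$, $B$ and $W$. Each query is determined before its answer is seen, so the increments in these sums are orthogonal to one another and to $M_0$.

By (2), (13) and property 2,

$$
\mathbb E|M^A|\le\Phi,\qquad\mathbb E\big[(M^B)^2\big]\le2\Phi^2,\qquad\mathbb E\big[M_0^2\big]\le2K\Phi^2.
$$

By (2) and (12),

$$
\mathbb E\big[(M^W)^2\big]\le\sum_{w\in W}\mathbb P(w\in U)\,g_w^2\le(Gx)_v=2\Phi^2.
$$

This last bound charges for every point of $W\cap U$, so it holds however the queries are correlated with $U$.

Combining the four estimates, and using $\ln(2n)\ge\ln2$,

$$
\mathbb E|M|\le\big(1+\sqrt{2K+4}\big)\Phi\le\big(3+\sqrt{32}\,\ln(2n)\big)\Phi\le10\ln(2n)\,\Phi.\qquad∎
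$$

### B.4 Lower Bound for the Vote

**Theorem 2(b).** *With $m$ independent draws from $p/m$, the vote (4) satisfies $\mathrm{Adv}_v\ge\Phi_v(p)/6$.*

*Proof.* Keep the notation $a,b,g,\Phi$ of App. B.3, and let $L=\sum_ib_{u_i}\sigma_{u_i}$. Write $\langle\cdot\rangle$ for expectation over $\sigma$ with the draws fixed.

The function $f(t)=\tanh t-t+t^3/3$ is nondecreasing, because $f'(t)=t^2-\tanh^2t$. Since $L$ is nondecreasing in $\sigma$ and $\langle\sigma_v\rangle=0$, FKG gives $\langle\sigma_vf(L/4)\rangle\ge0$. The Lebowitz inequality gives $\langle\sigma_vL^3\rangle\le3\langle\sigma_vL\rangle\langle L^2\rangle$. Hence

$$
\langle\sigma_v\tanh(L/4)\rangle\ge\tfrac14\langle\sigma_vL\rangle-\tfrac1{64}\langle\sigma_vL\rangle\langle L^2\rangle. \tag{14}
$$

We now average over the draws. First, $\mathbb E\langle\sigma_vL\rangle=\sum_ua_ug_u=\Phi$.

Let $L_{-i}$ be $L$ without its $i$-th term. Then

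$$
\mathbb E\langle L_{-i}^2\rangle=\frac{m-1}m\sum_u\frac{a_u^2}{p_u}+\frac{(m-1)(m-2)}{m^2}\,a^\top Ga\le1.
$$

Since $b_{u_i}\le1$, we have $\langle L^2\rangle\le2+2\langle L_{-i}^2\rangle$. The right side is independent of $u_i$, so

$$
\mathbb E\big[\langle\sigma_vL\rangle\langle L^2\rangle\big]=\sum_i\mathbb E\big[b_{u_i}g_{u_i}\langle L^2\rangle\big]\le4\Phi.
$$

By (14), $\mathrm{Adv}_v\ge\Phi/4-\Phi/16\ge\Phi/6$. ∎

### B.5 Linear versus Bayes Reconstruction

**Theorem 3.** *For every $v$ and every nonempty $S$,*

$$
r(v,S)\le\mathrm{Var}\big(\mathbb E[\sigma_v\mid\sigma_S]\big)\le\big(1+16\ln^2(2|S|)\big)\,r(v,S).
$$

*Proof.* The first inequality holds because conditional expectation minimizes squared error.

For the second, let $x\ge0$, supported on $S$, attain

$$
r(v,S)=\max_x\ \big(2(Gx)_v-x^\top Gx\big).
$$

The optimality conditions give $(Gx)_w\ge G_{wv}$ for all $w\in S$, and $x^\top Gx=(Gx)_v$. Thus $r(v,S)=(Gx)_v$.

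Apply Lemma 2 with $K=16\ln^2(2|S|)$. Reveal $\Xi$, and then the labels of $S$ one at a time. By Jensen's inequality, orthogonality of martingale increments, (2) and (12),

$$
\begin{aligned}
\mathrm{Var}\big(\mathbb E[\sigma_v\mid\sigma_S]\big)
&\le\mathbb E\big[\mathbb E[\sigma_v\mid\Xi,\sigma_S]^2\big]\\
&\le K(Gx)_v+\sum_{w\in S}\mathbb P(w\in U)\,G_{wv}^2\\
&\le(K+1)\,r(v,S).\qquad∎
\end{aligned}
$$
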